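# Convergence of Simulated Annealing under Any Monotone Schedule: an Optimal Spectral Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every monotone cooling schedule, we bound the error of simulated annealing by the equilibrium error plus a Poisson tail in the integrated spectral gap. The constants do not depend on the cost function, the neighborhood structure or the schedule, and the tail term is optimal up to the factor $2e$.

## I) The algorithm, the problem and the main result.

Let $E$ be a set of $N\ge2$ points and $J$ a cost function on $E$, normalized by $\min J=0$. Let $B=\{J=0\}$, and let $u$ be the uniform law on $B$. Moves are proposed by an irreducible symmetric stochastic matrix $\kappa$, for example the uniform choice of a neighbor in a regular graph. At inverse temperature $\beta$, the transition matrix $P(\beta)$ and its invariant law are given by

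$$P(\beta)(x,y)=\kappa(x,y)e^{-\beta(J(y)-J(x))^+}\quad(x\ne y),\qquad \pi_\beta(x)=e^{-\beta J(x)}/Z(\beta).$$

A *schedule* is any nondecreasing function $t\mapsto\beta_t\in[0,\infty)$; it may have jumps. The law $\alpha_t$ of the algorithm follows, in discrete and in continuous time respectively,

$$\alpha_{n+1}=\alpha_nP(\beta_n),\qquad \frac{d\alpha_t}{dt}=\alpha_t(P(\beta_t)-I).$$

We write $P_{s,t}$ for the transition matrix from time $s$ to time $t$, and $\pi_t,Z_t$ for $\pi_{\beta_t},Z(\beta_t)$. Distances are in total variation: $\|\mu\|=\max_A|\mu(A)|$.

Let $1-\gamma(\beta)$ be the second largest eigenvalue of $P(\beta)$, and let $\rho(\beta)$ be the largest modulus of an eigenvalue other than $1$. Delyon [1] and Holley and Stroock [2] identified $\delta=-\lim\beta^{-1}\log\gamma(\beta)$ as a critical depth of $J$. The main theorem of [1] deduces that $\alpha_t\to u$ for $\beta_t=h\log(t+T)$ with $h\delta<1$. Its proof needs $\beta_t$ to vary slowly compared with the gap. Our question is:

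*What does the second eigenvalue guarantee in finite time, when nothing is assumed about the speed of cooling?*

Define a random variable $S_{s,t}$, with mean $\Lambda_{s,t}$, as follows. In continuous time it is Poisson, with

$$\Lambda_{s,t}=\int_s^t\gamma(\beta_v)\,dv .$$

In discrete time it is a sum of independent Bernoulli variables with parameters $1-\rho(\beta_n)$, $s\le n<t$.

Fix $x_0\in B$. Partition $E\setminus\{x_0\}$ into nonempty *strata* $E_1,\dots,E_K$ on which $J$ is constant, with $J(E_1)\ge\dots\ge J(E_K)$. Put

$$n_j=|E_j|,\qquad L_j=N-n_1-\dots-n_j,\qquad Q=\prod_{j=1}^K\Big(n_j\,\frac{L_{j-1}-1}{L_j}\Big)^{1/2}.$$

Taking singletons gives $K=N-1$ and $Q=1$. Taking level sets makes $K$ at most the number of values of $J$. In all cases $Q\le\sqrt N\,(N/K)^{K/2}$.

**Theorem 1:**

*(a) In discrete or continuous time, for every schedule, every initial law and all $s\le t$,*

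$$\|\alpha_t-u\|\le1-\pi_s(B)+\frac{2eQ}{\pi_s(B)}\,\mathbb P(S_{s,t}<K).\tag{1}$$

*In particular,*

$$\|\alpha_t-u\|\le1-\pi_s(B)+\frac{2e}{\pi_s(B)}\,\mathbb P(S_{s,t}<N-1).\tag{2}$$

*(b) The tail in (2) is optimal. For each $N$ there is an example in which, for every $t$, as a constant schedule $\beta$ tends to infinity,*

$$\pi_\beta(B)\to1,\qquad\Lambda_{0,t}\to t/2,\qquad \frac{\|\alpha_t-u\|}{\mathbb P(S_{0,t}<N-1)}\to1 .$$

*(c) In continuous time the exponent $\Lambda$ is exact for every $(E,J,\kappa)$ and every schedule tending to infinity. Let $d(t)=\max_{x,y}\|P_{0,t}(x,\cdot)-P_{0,t}(y,\cdot)\|$. If $\Lambda_{0,\infty}<\infty$, then $\inf_t d(t)>0$. Otherwise*

$$\lim_{t\to\infty}\frac{\log d(t)}{\Lambda_{0,t}}=-1 .$$

Suppose that $\pi_s(B)\ge1-\varepsilon\ge1/2$. By (2) and Chernoff's inequality, however the cooling continues, the error is at most $2\varepsilon$ once

$$\Lambda_{s,t}\ge N+O\big(\sqrt{N\log(1/\varepsilon)}+\log(1/\varepsilon)\big).$$

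By (b), the leading term $N$ cannot be reduced.

When $J$ takes few values, (1) is much stronger. Since $\mathbb P(S_{s,t}<K)\le2^Ke^{-\Lambda_{s,t}/2}$, we have

$$Q\,\mathbb P(S_{s,t}<K)\le(4N/K)^Ke^{-\Lambda_{s,t}/2}.$$

An integrated gap of order $K\log(4N/K)$ is therefore enough. Section IV shows that this order is also optimal.

**Remark (earlier work):** Hajek [3] characterized the monotone schedules for which $\alpha_t(B)\to1$. Chiang and Chow [4] obtained limit laws and rates for regular schedules. Catoni [5, 6] gave sharp asymptotics, finite time estimates uniform in the schedule and the cost, and the optimal convergence exponent; Trouvé [7] extended the last of these. These works are expressed through depths of wells, with constants that depend on $(E,\kappa)$. We do not claim the qualitative criterion $\Lambda_{0,\infty}=\infty$ as new.

The closest explicit spectral bound that we know is Moumeni's [8, Theorem 1.8]. Applied to annealing, it gives the product of the $\rho(\beta_n)$ times a factor of order $e^{\beta_t\max J/2}$. That factor diverges during the cooling and can outweigh the product, whereas (1) contains no such factor. The bounds of He, Jiang, Lei, Wang and Zhang [9] are of another kind: they can be small when the gap is tiny, but they require a suitably prepared initial law.

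At a *fixed* temperature, bounds involving only $N$ and the spectrum are due to Miclo [10] and Jerison [11], and rest on the algebra of a single matrix. What is new here is that such a bound survives arbitrary monotone cooling, in optimal form, with an absolute constant, and with a refinement by levels.

## II) Monotonicity properties of the Gibbs laws and the transition matrices.

The matrix $P(\beta)$ is self-adjoint in $L^2(\pi_\beta)$. On functions of mean zero its norm is $\rho(\beta)$, and the norm of $e^{\Delta(P(\beta)-I)}$ is $e^{-\Delta\gamma(\beta)}$. Since a monotone function is Riemann integrable, in continuous time

$$P_{s,t}=\lim_{k\to\infty}\prod_{i=0}^{k-1}e^{\Delta(P(\beta_{s+i\Delta})-I)},\qquad\Delta=(t-s)/k.\tag{3}$$

The measure $e^{-\beta J}$ is invariant under $P(\beta)$ and is nonincreasing in $\beta$. By induction on the factors, in both time settings,

$$Z_s\,\pi_sP_{s,t}\ge Z_t\,\pi_t .\tag{4}$$

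We also need the classical single crossing property of families with monotone likelihood ratio.

**Lemma 1:** *Let $\beta\le\beta'$ and $a\in\mathbb R$. Suppose that $\phi\le0$ on $\{J>a\}$ and $\phi\ge0$ on $\{J<a\}$. If $\pi_{\beta'}(\phi)\le0$, then $\pi_\beta(\phi)\le0$.*

**Proof:** Integrate $(e^{(\beta'-\beta)J}-e^{(\beta'-\beta)a})\phi\le0$ against $\pi_{\beta'}$. ∎

## III) Estimation of products of transition matrices.

We treat two cases together.

* In the *centered* case, $E$ and the strata are as above, and $\mathcal F_\beta$ is the space of functions with $\pi_\beta(g)=0$.
* In the *plain* case, $E$ is any nonempty finite set with a cost $J$. The strata partition all of $E$, and $\mathcal F_\beta=\mathbb R^E$.

**Definition:** Let $0\le\rho\le1$. A matrix $T$ is a *$(\beta,\rho)$-contraction* if $\sum_y|T(x,y)|\le1$ for all $x$, and $T$ maps $\mathcal F_\beta$ into itself with $L^2(\pi_\beta)$ norm at most $\rho$. In the centered case we also require $T1=1$.

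**Theorem 2:** *Let $0\le\beta_1\le\dots\le\beta_k$, and let $T_i$ be a $(\beta_i,\rho_i)$-contraction. Let $S$ be a sum of independent Bernoulli variables $\xi_i$ with parameters $1-\rho_i$. In the centered case, for every law $\alpha$,*

$$\|(\alpha-\pi_{\beta_1})T_1\cdots T_k\|\le2eQ\,\frac{Z(\beta_1)}{Z(\beta_k)}\,\mathbb P(S<K).\tag{5}$$

*In the plain case, for every $x$,*

$$\sum_y|(T_1\cdots T_k)(x,y)|\le e\sqrt{n_1\cdots n_K}\;\mathbb P(S<K).\tag{6}$$

We test a measure against bounded functions of prescribed $L^2$ size and follow the resulting curve. This is an $L^2$ analogue of the method of Lovász and Simonovits [12], and the curve is a form of Peetre's $K$-functional. The main point is to parametrize the curve so that cooling preserves the bounds on it, while a contraction acts like one step of a random walk on the strata.

Call $V:\mathbb R\to[0,\infty)$ *admissible* if it is nondecreasing, convex, and affine between consecutive integers. Then

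$$V_\rho(x)=\rho V(x)+(1-\rho)V(x-1)$$

is admissible too. We first recall a known way to pass from convex functions to tails (see Bentkus [13]), with a proof of the version we need.

**Lemma 2:** *If all $\rho_i>0$, there is an admissible $V$ with $V(1)=1$ and $\mathbb EV(K-S)\le e\,\mathbb P(S<K)$.*

**Proof:** Put $F(i)=\mathbb P(S\le i)$. If $K=1$, take $V(x)=x^+$. If $F(K-1)=1$, take $V=1$. Otherwise $\theta=F(K-2)/F(K-1)$ lies in $(0,1)$.

The sequence $F$ is a convolution of log-concave sequences, so it is log-concave. Hence $F(i)\le F(K-1)\theta^{K-1-i}$ for every integer $i$. Choose an integer $a\ge1$ with $\frac{a-1}a\le\theta\le\frac a{a+1}$, and let $V(x)=(x-1+a)^+/a$. Then

$$\mathbb EV(K-S)=\frac1a\sum_{i\le K+a-2}F(i)\le\frac{F(K-1)}{a(1-\theta)\theta^{a-1}} .$$

The denominator decreases in $\theta$ on the chosen interval, so it is at least $(a/(a+1))^a\ge1/e$. ∎

**Notations:** Let $U_j=E_1\cup\dots\cup E_j$, with $U_0=\emptyset$. Let $W_j=\pi_\beta(U_j)$, and let $w_j$ be the $\pi_\beta$-mass of one point of $E_j$. Define:

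| | $M_j$ | $\hat w_j$ | $q_j^2$ |
|---|---|---|---|
| plain | $W_j$ | $w_j$ | $n_j$ |
| centered | $W_j/(1-W_j)$ | $w_j/(1-w_j)$ | $\chi_jn_j(L_{j-1}-1)/L_j$ |

Here $\chi_j=3$ if $L_{j-1}=2$, $\chi_j=5/4$ if $L_{j-1}=3$, and $\chi_j=1$ otherwise. The numbers $q_j\ge1$ do not depend on $\beta$. Put $\Gamma_j=q_1\cdots q_j$ and $\Gamma_0=1$. In the centered case $\prod\chi_j\le15/4$, so $\Gamma_K\le2Q$.

An *index* is a pair $(j,\sigma)$ with $1\le j\le K$ and $0\le\sigma\le q_j$. We identify $(j,q_j)$ with $(j+1,0)$. Put

$$b_j=(M_j-M_{j-1})/q_j^2,\qquad m_\beta(j,\sigma)=M_{j-1}+b_j\sigma^2 .$$

For a signed measure $\mu$ and an admissible $V$, define

$$H_\beta(\mu;j,\sigma)=\sup\{\mu(g):\ g\in\mathcal F_\beta,\ |g|\le1,\ \pi_\beta(g^2)\le m_\beta(j,\sigma)\},$$

$$\overline V(j,\sigma)=\begin{cases}\Gamma_{j-1}V(j-1+\sigma),&0\le\sigma\le1,\\ \Gamma_{j-1}\,\sigma V(j),&1\le\sigma\le q_j.\end{cases}$$

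Both definitions respect the identification, and $\overline V$ does not depend on $\beta$.

Every point outside $U_{j-1}$ has mass at least $w_j$. Therefore

$$\hat w_j\,g(x)^2\le\pi_\beta(g^2)\qquad(g\in\mathcal F_\beta,\ x\notin U_{j-1}).\tag{7}$$

In the centered case, (7) uses the Cauchy–Schwarz inequality in the identity $\pi_\beta(x)g(x)=-\sum_{y\ne x}\pi_\beta(y)g(y)$.

**Lemma 3:** *$b_j-M_{j-1}\le\hat w_j$.*

**Proof:** In the plain case $b_j=w_j$. In the centered case put

$$y=M_{j-1},\qquad\omega=w_j/(1-W_{j-1}),\qquad z=\omega/(1-\omega).$$

There are $L_{j-1}\ge2$ points outside $U_{j-1}$, so $\omega\le1/L_{j-1}$ and $z\le1/(L_{j-1}-1)$. In particular $z(2+z)\le\chi_j$. A direct computation gives

$$\hat w_j=\frac z{1+(1+z)y},\qquad M_j-M_{j-1}=\frac{(1+y)n_jz}{1-(n_j-1)z}\le(1+y)\,z\,n_j\frac{L_{j-1}-1}{L_j}.$$

Thus $\chi_jb_j\le(1+y)z$, and

$$\chi_j(b_j-y)\le(1+y)z-z(2+z)y=z\big(1-(1+z)y\big)\le\hat w_j .$$

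Since $\chi_j\ge1$, the lemma follows. ∎

The next lemma describes the effect of lowering the temperature.

**Lemma 4:** *Let $\beta\le\beta'$. In the plain case, $H_{\beta'}(\mu;\cdot)\le H_\beta(\mu;\cdot)$. In the centered case, if $\mu(E)=0$,*

$$H_{\beta'}(\mu;\cdot)\le\frac{Z(\beta)}{Z(\beta')}H_\beta(\mu;\cdot).$$

**Proof:** Fix $(j,\sigma)$. We have $m_\beta(j,\sigma)=\pi_\beta(\psi_\beta)$, where, in the plain and centered cases respectively,

$$\psi_\beta=1_{U_{j-1}}+\frac{\sigma^2}{q_j^2}1_{E_j},\qquad\psi_\beta=\frac{1_{U_{j-1}}}{1-W_{j-1}}+\frac{\sigma^2\,1_{E_j}}{q_j^2(1-W_{j-1})(1-W_j)}.$$

Lemma 1, applied to $\pi_{\beta'}(U_i)-1_{U_i}$, gives $\pi_{\beta'}(U_i)\le\pi_\beta(U_i)$. Hence $\psi_{\beta'}\le\psi_\beta$.

Let $g$ be a test function for $H_{\beta'}(\mu;j,\sigma)$. The function $g^2-\psi_{\beta'}$ is nonpositive on $U_{j-1}$, nonnegative outside $U_j$, and has nonpositive $\pi_{\beta'}$-mean. Lemma 1 with $a=J(E_j)$ gives

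$$\pi_\beta(g^2)\le\pi_\beta(\psi_{\beta'})\le m_\beta(j,\sigma).$$

This settles the plain case.

In the centered case let $\zeta=Z(\beta')/Z(\beta)$. The measure $\pi_\beta-\zeta\pi_{\beta'}$ is nonnegative with mass $1-\zeta$. Since $\pi_{\beta'}(g)=0$, we get $|\pi_\beta(g)|\le1-\zeta$. As $\zeta(2-\zeta)\le1$, the function $\zeta(g-\pi_\beta(g))$ is a test function for $H_\beta(\mu;j,\sigma)$. Its $\mu$-integral is $\zeta\mu(g)$. ∎

**Lemma 5:** *The function $\sigma\mapsto H_\beta(\mu;j,\sigma)$ is convex on every interval where $m_\beta(j,\sigma)\le\hat w_j$.*

**Proof:** On such an interval, (7) shows that the constraint $|g|\le1$ need only be imposed on $U_{j-1}$.

Let $\mathcal Y$ be the subspace of $\mathcal F_\beta$ formed by the functions vanishing on $U_{j-1}$. Write $g=f+v$, with $v\in\mathcal Y$ and $f\in\mathcal F_\beta$ orthogonal to $\mathcal Y$. Then $f=g$ on $U_{j-1}$. Outside $U_{j-1}$, $f$ is zero in the plain case, and in the centered case it is the constant that makes $\pi_\beta(f)=0$.

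If $|f|\le1$ on $U_{j-1}$, then $\pi_\beta(f^2)\le M_{j-1}$. In the centered case this is because $W_{j-1}+W_{j-1}^2/(1-W_{j-1})=M_{j-1}$.

Let $C$ be the norm of the linear form $\mu$ on $\mathcal Y\subset L^2(\pi_\beta)$. Optimizing over $v$ gives

$$H_\beta(\mu;j,\sigma)=\sup_f\Big\{\mu(f)+C\sqrt{b_j\sigma^2+M_{j-1}-\pi_\beta(f^2)}\Big\}.$$

The range of $f$ does not depend on $\sigma$. Each term is convex in $\sigma$, since $M_{j-1}-\pi_\beta(f^2)\ge0$. ∎

We can now describe the effect of one transition.

**Lemma 6:** *Let $V$ be admissible and let $T$ be a $(\beta,\rho)$-contraction. If $H_\beta(\mu;\cdot)\le\overline V$, then $H_\beta(\mu T;\cdot)\le\overline{V_\rho}$.*

**Proof:** The map $m_\beta$ is a bijection from the indices onto $[0,M_K]$. Write $\overline V[m]$ for the value of $\overline V$ at the index corresponding to $m$; it is nondecreasing in $m$. Fix $(j,\sigma)$ and let $m=m_\beta(j,\sigma)$. Applying $T$ to a test function gives

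$$H_\beta(\mu T;j,\sigma)\le\overline V[\rho^2m].\tag{8}$$

**Case 1, $\sigma\ge1$:** We have $\rho^2m\le m_\beta(j,\rho\sigma)$, so $\overline V[\rho^2m]\le\overline V(j,\rho\sigma)$. If $\rho\sigma\ge1$, this last value is $\Gamma_{j-1}\rho\sigma V(j)$. Otherwise it is

$$\Gamma_{j-1}\big(\rho\sigma V(j)+(1-\rho\sigma)V(j-1)\big).$$

Since $1-\rho\sigma\le\sigma(1-\rho)$, both values are at most $\Gamma_{j-1}\sigma V_\rho(j)=\overline{V_\rho}(j,\sigma)$.

The same computation, with $\sigma=q_j$ and any $\tau\in[0,1]$ in place of $\rho$, shows that

$$\overline V[\tau^2M_j]\le\Gamma_jV(j-1+\tau).\tag{9}$$

By the identification of indices, Case 1 also covers $(j,0)$ for $j\ge2$. At $(1,0)$ we have $H_\beta=0$, and there is nothing to prove.

**Case 2, $0<\sigma<1$ and $m\ge b_j\sigma$:** By convexity, $V(j-2+\sigma+\rho)\le V_\rho(j-1+\sigma)$. By (8) it is therefore enough to prove

$$\overline V[\rho^2m]\le\Gamma_{j-1}V(j-2+\sigma+\rho).\tag{10}$$

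Suppose first that $\rho^2m\ge M_{j-1}$, and write $\rho^2m=m_\beta(j,\sigma')$. Then

$$0\le\sigma'^2=\sigma^2-(1-\rho^2)\frac m{b_j}\le\sigma^2-(1-\rho^2)\sigma=(\sigma-1+\rho)^2-(1-\rho)^2(1-\sigma).$$

It follows that $\sigma\ge1-\rho^2\ge1-\rho$, and then that $\sigma'\le\sigma-1+\rho$. This gives (10).

Otherwise $j\ge2$ and $\rho^2m=\tau^2M_{j-1}$ with $0\le\tau<1$. Then

$$\rho=\tau\sqrt{M_{j-1}/m}\ge\tau(1-b_j\sigma^2/m)\ge\tau(1-\sigma)\ge\tau-\sigma .$$

Now (9), applied to $j-1$, gives (10).

**Case 3, $0<\sigma<1$ and $m<b_j\sigma$:** Here $\sigma$ lies between the roots $\sigma_-<\sigma_+$ of $b_jX^2-b_jX+M_{j-1}$. These roots belong to $[0,1]$, their sum is $1$, and $\sigma_-\ge\sigma_-\sigma_+=M_{j-1}/b_j$. By Lemma 3,

$$m_\beta(j,\sigma_+)=b_j\sigma_+\le b_j-M_{j-1}\le\hat w_j .$$

By Lemma 5, $H_\beta(\mu T;j,\cdot)$ is convex on $[\sigma_-,\sigma_+]$, while $\overline{V_\rho}(j,\cdot)$ is affine there. The required inequality holds at both endpoints by the previous cases, so it holds between them. ∎

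**Proof of Theorem 2:** By continuity we may assume that all $\rho_i>0$. Take $V$ from Lemma 2. Let $\mu_0=\alpha-\pi_{\beta_1}$ in the centered case and $\mu_0=\delta_x$ in the plain case, and put $\mu_i=\mu_0T_1\cdots T_i$.

We first check that $H_{\beta_1}(\mu_0;\cdot)\le\overline V$. For $g\in\mathcal F_{\beta_1}$ we have $\mu_0(g)\le\max|g|$. If $j\ge2$ or $\sigma\ge1$, this suffices, because $\overline V(j,\sigma)\ge1$. If $j=1$ and $\sigma<1$, then Lemma 3 and (7) show that a test function satisfies $|g|\le\sigma\le V(\sigma)$.

Now apply Lemmas 6 and 4 alternately. With $V^{(i)}(x)=\mathbb EV(x-\xi_1-\dots-\xi_i)$, we obtain

$$H_{\beta_i}(\mu_i;\cdot)\le\frac{Z(\beta_1)}{Z(\beta_i)}\,\overline{V^{(i)}},$$

where the ratio is omitted in the plain case. At the last index,

$$\overline{V^{(k)}}(K,q_K)=\Gamma_K\,\mathbb EV(K-S)\le e\,\Gamma_K\,\mathbb P(S<K).$$

In the plain case $M_K=1$, so every $g$ with $|g|\le1$ is a test function at this index. This proves (6).

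In the centered case, $g=1_A-\pi_{\beta_k}(A)$ is a test function for every set $A$, because

$$\pi_{\beta_k}(A)\,\pi_{\beta_k}(E\setminus A)\le1-\pi_{\beta_k}(x_0)\le M_K .$$

Since $\mu_k(g)=\mu_k(A)$ and $\Gamma_K\le2Q$, this proves (5). ∎

## IV) Proof of Theorem 1.

### A) The upper bound:

In discrete time, apply (5) to the matrices $P(\beta_n)$, $s\le n<t$. In continuous time, apply it to the factors in (3); the Bernoulli sums then converge in law to a Poisson variable of mean $\Lambda_{s,t}$. In both settings, with $\Phi_s=\mathbb P(S_{s,t}<K)$, every law $\alpha$ satisfies

$$\|(\alpha-\pi_s)P_{s,t}\|\le2eQ\,\frac{Z_s}{Z_t}\,\Phi_s .\tag{11}$$

By (4), $\pi_sP_{s,t}\ge\pi_s(B)\,u$, so $\|\pi_sP_{s,t}-u\|\le1-\pi_s(B)$. Also $Z_s/Z_t\le Z_s/|B|=1/\pi_s(B)$. Taking $\alpha=\alpha_s$ in (11) proves (a). ∎

Several times $s_0\le\dots\le s_p\le t$ can be used at once. By (4), $\pi_{s_{i-1}}P_{s_{i-1},s_i}-\pi_{s_i}$ equals $(1-Z_{s_i}/Z_{s_{i-1}})(\alpha-\pi_{s_i})$ for some law $\alpha$. A telescoping sum and (11) give

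$$\|\alpha_t-u\|\le1-\pi_{s_p}(B)+\frac{2eQ}{|B|}\Big(Z_{s_0}\Phi_{s_0}+\sum_{i=1}^p(Z_{s_{i-1}}-Z_{s_i})\Phi_{s_i}\Big).\tag{12}$$

**Remark:** The Metropolis formula played no role in this proof. Part (a) also holds for heat bath dynamics, and in discrete time for any stochastic matrices that preserve the laws $\pi_{\beta_n}$, with $\rho$ their norm on functions of mean zero.

### B) Optimality:

Take $E=\{0,\dots,N-1\}$ and $J(x)=x$. Let $\kappa(x,y)=1/2$ for $|x-y|=1$, with loops of weight $1/2$ at the two ends. Start at $N-1$.

As $\beta\to\infty$, $P(\beta)$ tends to a triangular matrix with diagonal $1,\frac12,\dots,\frac12$. Hence $\gamma(\beta)$ and $\rho(\beta)$ both tend to $1/2$. The limiting chain steps down with probability (or rate) $1/2$ until it reaches $0$. Its distance to $u$ at time $t$ is the probability that a binomial (or Poisson) variable of mean $t/2$ is less than $N-1$. This is also the limit of $\mathbb P(S_{0,t}<N-1)$, which proves (b). ∎

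We next show that the order $K\log(4N/K)$ cannot be lowered. Work in continuous time. Let each $E_j$ be a complete binary tree with $D$ generations, on which $J=K+1-j$. Thus $N=K(2^D-1)+1$. Join each leaf of $E_j$ to the root of $E_{j+1}$, and each leaf of $E_K$ to $x_0$. Put $\kappa=1/N$ on the edges, with the remaining mass on the diagonal.

At $\beta=\infty$ the matrix $I-P$ is block triangular. It has a zero block at $x_0$ and $K$ copies of a symmetric block $A$, whose off-diagonal entries are nonpositive. The positive function $\phi(x)=2^{-\mathrm{depth}(x)/2}$ satisfies $A\phi\ge(3-2\sqrt2)\phi/N$. The limiting gap therefore exceeds $1/(6N)$.

From the root of $E_1$, the limiting chain needs at least $KD$ jumps to reach $x_0$, and it jumps at rate at most $3/N$. By Markov's inequality, at time $t=KDN/6$ it has reached $x_0$ with probability at most $1/2$. So for all large constant $\beta$,

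$$\|\alpha_t-u\|\ge\tfrac13,\qquad\text{although}\qquad\Lambda_{0,t}\ge\frac{KD}{36}\ge\frac K{108}\log_2\frac{4N}K .$$

### C) The exact exponent:

Let $X$ be the space of functions on $E$ modulo constants, with the oscillation norm. Stochastic matrices are contractions of $X$, and the norm of $P_{0,t}$ on $X$ is $d(t)$. The operator $A(\beta)=I-P(\beta)$ is invertible on $X$, with eigenvalues $\gamma=\gamma_1\le\dots\le\gamma_{N-1}$. Put

$$\ell(\beta)=1/\operatorname{tr}A(\beta)^{-1},\qquad G(\beta)=\ell(\beta)A(\beta)^{-1}.$$

The number $\ell$ is the ratio $\sigma_1/\sigma_2$ used in [1], and $\gamma/N\le\ell\le\gamma$.

**Step 1: convergence of $G$.** Apply (11) with a constant schedule and singleton strata. It gives

$$\|A^{-1}\|\le\int_0^\infty\|e^{-tA}\|\,dt\le4e(N-1)/\gamma,$$

so $G$ is bounded. In a fixed basis, the entries of $G$ and their derivatives are ratios of finite sums $\sum c_ie^{a_i\beta}$ with real $a_i,c_i$. The entries are therefore monotone for large $\beta$. Hence $G$ has a limit $G_\infty$, and its total variation on $[\beta,\infty)$ tends to $0$.

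The eigenvalues $\ell/\gamma_i$ converge to the eigenvalues $\nu_1\ge\dots\ge\nu_{N-1}\ge0$ of $G_\infty$, and $\nu_1\ge1/N$. Since $\ell$ is also a ratio of exponential sums, there is $c>0$ such that

$$\gamma(\beta)\sim\ell(\beta)/\nu_1\sim c\,e^{-\delta\beta}.\tag{13}$$

Write $X=X_+\oplus X_0$, where $G_\infty$ is invertible on $X_+$ and nilpotent on $X_0$. Let $r=\dim X_+\ge1$, and let $\Pi$ be the projection onto $X_+$ along $X_0$. Let $C$ be the inverse of $G_\infty$ on $X_+$, extended by $0$ on $X_0$.

**Step 2: the slow modes.** Put $\Theta_{s,t}=\int_s^t\ell(\beta_v)\,dv$. The forward equation and a Stieltjes integration by parts give

$$P_{s,t}G(\beta_t)=G(\beta_s)-\int_s^tP_{s,v}\,\ell(\beta_v)\,dv+\int_s^tP_{s,v}\,dG(\beta_v).$$

Multiply on the right by $C$ and use Step 1. As $s\to\infty$, uniformly in $t\ge s$,

$$P_{s,t}\Pi=\Pi-\int_s^t(P_{s,v}\Pi)\,C\,\ell(\beta_v)\,dv+o(1).$$

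The backward equation gives in the same way

$$\Pi P_{s,t}=\Pi-\int_s^tC\,(\Pi P_{v,t})\,\ell(\beta_v)\,dv+o(1).$$

By Gronwall's lemma, uniformly over the times $t$ with $\Theta_{s,t}\le1$,

$$P_{s,t}\Pi=\Pi e^{-\Theta_{s,t}C}+o(1),\qquad\Pi P_{s,t}=\Pi e^{-\Theta_{s,t}C}+o(1).\tag{14}$$

If $\Lambda_{0,\infty}<\infty$, then $\Theta_{s,\infty}\to0$. For a large fixed $s$, (14) then bounds the norm of $P_{s,t}$ away from zero, uniformly in $t$. As $P_{0,s}$ is invertible, $\inf d(t)>0$.

**Step 3: the fast modes.** Assume now that $\Lambda_{0,\infty}=\infty$. Define $t_k$ by $\Theta_{0,t_k}=k$, and let $R_k=P_{t_{k-1},t_k}$. We claim that $R_k\to R:=\Pi e^{-C}$ on $X$.

By (14), every limit point of $(R_k)$ preserves $X_+$ and $X_0$ and equals $e^{-C}$ on $X_+$. It suffices to show that its rank on $X$ is at most $r$. We may assume $r<N-1$.

Let $\Omega$ be the set of subsets of $E$ with $r+2$ elements, and give $I\in\Omega$ the cost $\sum_{x\in I}J(x)$. Consider the matrix, indexed by $\Omega$, of the minors of order $r+2$ of the stochastic matrix $e^{\Delta(P(\beta)-I)}$. Expanding the determinants shows that its absolute row sums are at most $1$. It is self-adjoint for the Gibbs law on $\Omega$. Its eigenvalues are the products of $r+2$ eigenvalues of $e^{\Delta(P(\beta)-I)}$, so they lie in $[0,e^{-\Delta\gamma_{r+1}(\beta)}]$. It is thus a plain $(\beta,e^{-\Delta\gamma_{r+1}(\beta)})$-contraction.

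By the Cauchy–Binet formula, (3), and (6) with singleton strata, every minor of order $r+2$ of $R_k$ has modulus at most $e\,\mathbb P(S'<|\Omega|)$. Here $S'$ is Poisson with mean $\int_{t_{k-1}}^{t_k}\gamma_{r+1}(\beta_v)\,dv$. This mean tends to infinity, because $\ell/\gamma_{r+1}\to\nu_{r+1}=0$.

A limit point therefore has rank at most $r+1$ on $\mathbb R^E$. Its range contains the constants, so its rank on $X$ is at most $r$. The claim follows.

**Step 4: conclusion.** The spectral radius of $R$ is $\varrho=e^{-1/\nu_1}$. We finish with the classical Poincaré–Perron cone argument.

Split row vectors as $v=v_1+v_2$, where $v_1$ lies in the generalized eigenspace of $R$ for $\varrho$, and $v_2$ in the sum of the other ones. For small $\varepsilon>0$, choose a norm $|v|=\max(|v_1|,|v_2|)$ such that

$$(\varrho-\varepsilon)|v_1|\le|v_1R|\le(\varrho+\varepsilon)|v_1|,\qquad|v_2R|\le(\varrho-3\varepsilon)|v_2| .$$

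For large $k$ we have $|R_k-R|\le\varepsilon$, so $|R_k|\le\varrho+2\varepsilon$. Moreover $R_k$ then preserves the cone $|v_2|\le|v_1|$, and multiplies the norm of its elements by at least $\varrho-2\varepsilon$. The finitely many earlier factors are invertible. Hence $\|R_1\cdots R_k\|^{1/k}\to\varrho$, and by (13),

$$\log d(t_k)\sim-k/\nu_1\sim-\Lambda_{0,t_k}.$$

Since $d(t)$ and $\Lambda_{0,t}$ are monotone in $t$, (c) follows. ∎

### D) Logarithmic schedules:

We return to the schedules of [1] and include the critical value of $h$; compare [4, 5] for rates of this type.

**Corollary:** *In continuous time, let $\beta_t=h\log(t+T)$ with $h>0$ and $T\ge1$. Suppose that $J$ is not constant. Let $\eta$ be its least positive value, and let $c$ be as in (13). Then $\mathcal E(t)=\max_{\alpha_0}\|\alpha_t-u\|$ satisfies*

$$\mathcal E(t)\asymp t^{-h\eta}\ \ (h\delta<1),\qquad\mathcal E(t)=t^{-\min(c,\,h\eta)+o(1)}\ \ (h\delta=1),\qquad\inf_t\mathcal E(t)>0\ \ (h\delta>1).$$

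**Proof:** Starting from $\pi_{\beta_0}$, (4) gives $\mathcal E(t)\ge e^{-\eta\beta_t}/N$. Also $\mathcal E(t)\ge d(t)/2$. Together with (c) and (13), these two inequalities give all the lower bounds.

If $h\delta<1$, apply (2) with $s=t/2$. Then $1-\pi_s(B)=O(t^{-h\eta})$, and $\Lambda_{s,t}$ is of order $t^{1-h\delta}$.

If $h\delta=1$, then $\gamma(\beta_t)\sim c/t$. For each $c'<c$ we therefore have $\Phi_s=O((s/t)^{c'})$, uniformly in $1\le s\le t$. Apply (12) with the times $s_i=2^i\le t$, and use $Z_{s_{i-1}}-Z_{s_i}=O(s_i^{-h\eta})$. ∎

The Corollary also fixes the reading of [1, Theorem 1]. The condition printed there as $h<\delta$ has to be $h\delta<1$, and the convergence is exponential in $\beta_t$, not in $t$.
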